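# Finding stationary points on bounded-rank tensors is tractable only in tree formats

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods that provably accumulate at stationary points were recently obtained for tensors of bounded Tucker rank [B. Gao, R. Peng, and Y.-x. Yuan, arXiv:2503.04523]. We determine the formats in which a descent method can reach approximate stationarity in polynomial time. Consider tensor rings, any other tensor network with a cycle, rank bounds on two crossing unfoldings, or the CP format. In each case it is strongly NP-hard to tell whether a given point is the unique global minimizer of a least-squares problem or lies on a feasible straight line of descent. This holds even when a decomposition of the point is supplied. Unless P = NP, these formats have no polynomial-time optimality test, approximate projection with an angle condition, or descent method that reaches a 1/2-stationary point. The remaining networks and families of unfoldings are the tree formats. For these we give a descent method that reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations of polynomial cost.

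## 1. Introduction

Consider the problem

$$\min_X\ f(X)\qquad\text{s.t.}\quad X\in\mathcal M\subseteq\mathbb R^{n_1\times\cdots\times n_d},\tag{1.1}$$

where $f$ is smooth and $\mathcal M$ is the closed set of tensors of bounded rank in some format. The usual measure of first-order optimality is

$$s(X):=\sup\{\langle-\nabla f(X),V\rangle: V\in \mathrm T_X\mathcal M,\ \|V\|\le1\},$$

which is the norm of the projection of $-\nabla f(X)$ onto the Bouligand tangent cone $\mathrm T_X\mathcal M$. The point $X$ is *stationary* if $s(X)=0$ and *$\varepsilon$-stationary* if $s(X)\le\varepsilon$.

A local solver is expected to turn an initial guess into an approximately stationary point of no greater cost. We ask for which formats this can be done in polynomial time.

**Related work and motivation.** On bounded-rank matrices, line-search methods such as those of Schneider and Uschmajew [21] can drive $s$ to zero while converging to a non-stationary point. Levin, Kileel, and Boumal [16] called this an *apocalypse*. They gave a remedy for matrices and left the Tucker and tensor train formats open [16, Example 3.14]. Olikier, Absil, and Gallivan [18, 19] obtained first-order remedies by rank reduction.

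Gao, Peng, and Yuan [7] settled the Tucker case. Their solution combines an explicit normal cone, approximate projections that satisfy an angle condition, and a rank-decreasing mechanism. Its guarantee is asymptotic. Tangent cones are also known for tensor trains [14] and hierarchical Tucker tensors [23].

Much less is known for other formats. Networks with cycles need not define closed sets [15, 24], and second-order critical points of tensor factorizations need not be stationary [17]. Projected gradient descent accumulates at stationary points on every closed set [20], but it requires exact projections.

Existing hardness results do not answer our question. Tensor rank and best low-rank approximation are NP-hard [11, 12], but the latter is hard in the Tucker format too. The first-order hardness results in [2, 22] draw their difficulty from a nonsmooth or nonconvex objective. On bounded-rank matrices, Yang, Gao, and Yuan [23] proved that verifying *second-order* optimality is NP-hard, while the first-order condition is easy to check.

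**Contribution.** We prove that outside tree formats, first-order optimality is already intractable for $f(X)=\frac12\|X-A\|^2$. Given $A$ and a feasible point $X^{(0)}$, it is NP-hard to distinguish the following two situations.

* **(D)** There is a unit tensor $V$ such that $X^{(0)}+tV\in\mathcal M$ for all $t\in\mathbb R$ and $\langle-\nabla f(X^{(0)}),V\rangle\ge1$.
* **(M)** Every $Y\in\mathcal M$ satisfies $f(Y)\ge f(X^{(0)})+\frac14\|Y-X^{(0)}\|^2$.

The data are integers of polynomial magnitude. The result holds for every fixed graph with a cycle, every fixed family of unfoldings with a crossing pair, and the CP format of every order $d\ge3$. In the first two cases, deciding non-stationarity is even $\exists\mathbb R$-hard, that is, at least as hard as deciding real solvability of polynomial systems. Conversely, we give a polynomial-time method for every tree format. Theorem 7.1 states the resulting dichotomy.

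The main difficulty is to establish (M), which concerns all feasible tensors, including limits of decompositions that diverge. For tensor rings, we invert one core and normalize the inverse so that it ranges over a compact set. We then construct $X^{(0)}$ so that this inverse must be close to an explicit family, on which the remaining bond constraint becomes a minimum-rank problem. For the CP format, we hide a clique in a second decomposition of $X^{(0)}$.

**Organization.** Section 2 defines the formats. Sections 3, 4, and 5 give the reductions for crossing unfoldings, networks with a cycle, and the CP format. Section 6 treats tree formats, Section 7 proves the dichotomy, and Section 8 concludes.

## 2. Tensor formats and stationarity

### 2.1. Notation for matrix computations

We write $\|\cdot\|$ for the Frobenius norm, $\sigma_k(B)$ for the $k$th largest singular value, and $B^\dagger$ for the pseudoinverse. The block-diagonal sum of possibly rectangular matrices is $B\oplus C$, and $B^{\oplus k}$ is the sum of $k$ copies of $B$. We use $|\sigma_k(B)-\sigma_k(C)|\le\sigma_1(B-C)$ without comment.

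**Lemma 2.1.** *Let $\sigma_k(B)\ge\sigma>0$, and let $E=\begin{bmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{bmatrix}$ satisfy $\|E\|\le\sigma/2$. If $(B\oplus0)+E$ has rank at most $k+l$, then $E_{22}$ is within distance $2\|E\|^2/\sigma$ of a matrix of rank at most $l$.*

*Proof.* Compress the first block row and column to the $k$ leading singular vectors of $B$. This does not increase the rank. The new leading block $B'$ is $k\times k$ with $\sigma_k(B')\ge\sigma/2$. Its Schur complement $E_{22}-E_{21}'B'^{-1}E_{12}'$ has rank at most $l$. ∎

### 2.2. Formats

Let $N=n_1\cdots n_d$. For $S\subseteq[d]$, the unfolding $X_{(S)}$ is the matrix whose rows are indexed by the modes in $S$. We consider three kinds of formats.

1. *Tensor networks.* Fix a connected simple graph $\Gamma$ on $[d]$. Given bond dimensions $r_e\ge1$, place at each vertex $v$ a core with one index of size $n_v$ and one index of size $r_e$ for each incident edge $e$. The set $\mathcal M$ is the closure of the set of tensors obtained by summing the product of the cores over all edge indices.
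2. *Families of unfoldings.* Fix a family $\mathcal S$ of nonempty proper subsets of $[d]$. Given $r_S\ge1$, let $\mathcal M=\{X:\operatorname{rank}X_{(S)}\le r_S\text{ for all }S\in\mathcal S\}$. Two sets $S,T$ *cross* if $S\cap T$, $S\setminus T$, $T\setminus S$, and $[d]\setminus(S\cup T)$ are all nonempty.
3. *The CP format.* Fix $d\ge3$. The set $\mathcal M$ is the closure of the set of sums of $r$ rank-one tensors.

The format is fixed, whereas the sizes and rank bounds are part of the input. Tensors are given by their $N$ entries.

A *tree format* is a network on a tree or a family without crossing pairs. These two descriptions are equivalent. A tree network is the set of tensors whose unfolding along each edge $e$ has rank at most $r_e$ [10, Chapter 11], [24, §8]. A family without crossing pairs is, up to complements, the family of edge cuts of a tree whose vertices carry groups of modes, possibly empty [3]. The Tucker, tensor train, and hierarchical Tucker formats are tree formats.

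### 2.3. Robust stationarity and the form of the reductions

Because of apocalypses, a small value of $s$ is a weak certificate. We call $X\in\mathcal M$ *$(\varepsilon,\lambda)$-stationary* if

$$\langle-\nabla f(X),Y-X\rangle\le\varepsilon\|Y-X\|+\lambda\|Y-X\|^2\qquad\text{for all }Y\in\mathcal M.\tag{2.1}$$

This implies $s(X)\le\varepsilon$. For fixed $\lambda$, it also passes to limits.

Each of our reductions outputs integer tensors $X\in\mathcal M$ and $G$. For a positive instance we prove

$$X+\mathbb RV\subseteq\mathcal M\ \text{ and }\ \langle G,V\rangle\ge1\quad\text{for some unit tensor }V.\tag{2.2}$$

For a negative instance we prove

$$|\langle G,Y-X\rangle|\lesssim\|Y-X\|^2\quad\text{for all }Y\in\mathcal M.\tag{2.3}$$

Here each negative instance has a size parameter $\nu\ge2$. The notations $a\lesssim b$ and $a=O^*(b)$ mean $\|a\|\le\nu^cb$ for an absolute constant $c$. A quantity is *small* if it is below $\nu^{-c}$ for a sufficiently large absolute constant $c$.

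We always write $\rho=\|Y-X\|$. Since $\|G\|\lesssim1$ in all constructions, it suffices to prove (2.3) for small $\rho$ and for $Y$ in a dense subset of $\mathcal M$.

## 3. Quadratic systems and crossing unfoldings

In this section, we prepare a minimum-rank problem and apply it to crossing unfoldings. The encoding of polynomial equations as minimum-rank problems goes back to [4]. We need a quantitative version in which a nearly optimal point is known.

### 3.1. A minimum-rank problem

Let $Q=(Q_1,\dots,Q_{n'})$ consist of symmetric integer $n\times n$ matrices, where $n\ge2$ and the entries are bounded by an absolute constant. Call $Q$ *admissible* if every nonzero real common zero of the forms $x^\top Q_ix$ has all its coordinates nonzero. Put

$$\mu(Q)=\min_{\|x\|=1}\|(x^\top Q_ix)_{i\le n'}\|.$$

The instance is positive if $\mu(Q)=0$. Otherwise it is negative, and we set $\nu=n+n'+1/\mu(Q)$.

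**Lemma 3.1.** *For admissible systems, it is NP-hard to distinguish $\mu(Q)=0$ from $\mu(Q)\ge1/(6n)$, and it is $\exists\mathbb R$-hard to decide whether $\mu(Q)=0$.*

*Proof.* One-in-three satisfiability without negations is NP-complete [8, LO4]. Given a formula with variables $1,\dots,n-1$, take the forms $x_a^2-x_0^2$ for all $a$, and $(x_0+x_a+x_b+x_c)^2$ for all clauses $\{a,b,c\}$. The system is admissible. Its nonzero zeros encode the satisfying assignments, with $x_a=x_0$ read as true.

Suppose that the formula is unsatisfiable and that all forms have modulus at most $\eta=1/(6n)$ at a unit vector $x$. Then $x_0^2\ge5\eta$, and $\big||x_a|-|x_0|\big|\le|x_0|/5$ for all $a$. The signs of $x$ violate some clause. For that clause, $|x_0+x_a+x_b+x_c|\ge2|x_0|-\frac35|x_0|>\sqrt\eta$, a contradiction.

By [1, Theorem 7], it is $\exists\mathbb R$-hard to decide whether equations of the types $x=1$, $x+y=z$, and $xy=1$ have a solution with all variables in $[1/2,2]$. Homogenize them to degree two with a variable $x_0$. For each original variable $x$, add a variable $x'$ and the equation

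$$(4x-5x_0)^2+16(x'-x_0)^2=9x_0^2.$$

If $x_0=0$, all variables vanish. If $x_0=1$, this equation is solvable exactly when $x\in[1/2,2]$, and then $x'\ge1/4$. After doubling the forms, we have an equivalent admissible system. ∎

Let $q=n(n+1)/2$. For $t\in\mathbb R^q$, let $S(t)$ be the symmetric $n\times n$ matrix with upper-triangular entries $t$. Define

$$F_0(t)=S(t)\oplus\big[\langle Q_1,S(t)\rangle\ \cdots\ \langle Q_{n'},S(t)\rangle\big],$$

where the second block is a single row.

**Lemma 3.2.** *We have $\operatorname{rank}F_0(1,\dots,1)\le2$. If $\mu(Q)=0$, then $F_0(t^*)=xx^\top\oplus0$ for some unit vector $x$ and some $t^*$ without zero entries. If $\mu(Q)>0$, then $\sigma_2(F_0(t))\gtrsim\|t\|$ for all $t$.*

*Proof.* The first claim holds because the all-ones matrix has rank one. The second follows from admissibility.

For the third, let $\|t\|=1$ and $\eta=\sigma_2(F_0(t))$. We have $\sigma:=\sigma_1(S(t))\ge n^{-1/2}$, so we may assume $\eta<\sigma$. Then all other singular values of both blocks are at most $\eta$. Thus $S(t)=\pm\sigma xx^\top+O^*(\eta)$ with $\|x\|=1$, and $|\langle Q_i,S(t)\rangle|\le\eta$ for all $i$. It follows that $\sigma\mu(Q)\lesssim\eta$. ∎

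### 3.2. Crossing unfoldings

**Proposition 3.3.** *Let $\mathcal S$ contain a crossing pair. From an admissible $Q$ one can compute in polynomial time sizes, rank bounds, and integer tensors $X\in\mathcal M$ and $G$ with polynomially bounded entries, such that (2.2) holds if $\mu(Q)=0$ and (2.3) holds otherwise.*

*Proof.* Choose one mode in each of the four regions of the crossing pair, and give all other modes size one. We may then name the pair $\{1,2\}$ and $\{1,3\}$. Set all other rank bounds to $N$.

Let $\ell=n+n'+2$, and pad $F_0(t)$ with zeros to an $\ell\times\ell$ matrix $\hat F(t)$. Its last two rows and columns vanish. We regard a tensor $Y$ as an array of slices $Y_{ab}\in\mathbb R^{\ell\times\ell}$ with $a,b\in\{0,\dots,q,*\}$. The two rank bounds are

$$\dim\operatorname{span}\{Y_{ab}\}\le q+1,\qquad\operatorname{rank}\,[Y_{ab}]_{a,b}\le(q+1)\ell+1.$$

Let $\theta=1+\max_a\lceil\|\hat F(e_a)\|\rceil$. Put $B_0=\theta I$ and $B_a=\theta I+\hat F(e_a)$ for $a\in[q]$. All singular values of these matrices are at least $1$. Let $X_{aa}=B_a$ for $0\le a\le q$, let all other slices of $X$ vanish, and let $G=e_*\otimes e_*\otimes I$.

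If $\mu(Q)=0$, take $V=e_*\otimes e_*\otimes\hat F(t^*)$. The matrix $\hat F(t^*)$ lies in the span of the $B_a$, and its rank, norm, and trace equal $1$. Hence (2.2) holds.

Let $\mu(Q)>0$. Write $B=\sum_ac_aB_a=t_0I+\hat F(t)$, where $t_0=\theta\sum_ac_a$ and $t=(c_1,\dots,c_q)$. The trailing $2\times2$ block gives $|t_0|\le\sigma_2(B)$, and therefore $\sigma_2(\hat F(t))\le2\sigma_2(B)$. Lemma 3.2 yields

$$\sigma_2\Big(\sum_ac_aB_a\Big)\gtrsim\|c\|.\tag{3.1}$$

Now let $Y\in\mathcal M$ with $\rho$ small. By (3.1), $\|\sum_{a\le q}c_aY_{aa}\|\gtrsim\|c\|$ for all $c$. The first rank bound thus gives $Y_{**}=\sum_{a\le q}c_aY_{aa}$ with $\|c\|\lesssim\rho$, so that $Y_{**}=\sum_ac_aB_a+O^*(\rho^2)$. The second rank bound and Lemma 2.1 give $\sigma_2(Y_{**})\lesssim\rho^2$. By (3.1) again, $\|c\|\lesssim\rho^2$. Hence $\|Y_{**}\|\lesssim\rho^2$, which proves (2.3). ∎

## 4. Tensor networks with a cycle

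The essential case is the tensor ring with three cores. We first express it as a rank condition that depends on a choice of basis.

### 4.1. Tensor rings and balanced bases

Let the bond dimensions be $p,q,m$ and let $n_3=pq$. Then $\mathcal M$ is the closure of the set of tensors

$$Y(a,b,w)=\sum_{i\le p,\ j\le q,\ l\le m}C_1(a,i,l)\,C_2(b,j,l)\,C_3(w,i,j).\tag{4.1}$$

We index the third mode by $w\in[p]\times[q]$ and write $Y_w$ for the corresponding slices. For a tuple $g=(g_w)$ of $pq$ matrices of size $p\times q$, put

$$Y\langle g\rangle=\sum_wY_w\otimes g_w,\qquad\|g\|^2=\sum_w\|g_w\|^2.$$

Then $\|Y\langle g\rangle\|\le\|Y\|\|g\|$. With $UgV^\top:=(Ug_wV^\top)_w$, we have

$$Y\langle UgV^\top\rangle=(I\otimes U)\,Y\langle g\rangle\,(I\otimes V^\top).\tag{4.2}$$

Call $g$ *balanced* if $\sum_wg_wg_w^\top=qI_p$ and $\sum_wg_w^\top g_w=pI_q$. This is the normalization of Kempf and Ness [13] and of operator scaling [9].

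**Lemma 4.1.** *If $g$ is a basis of $\mathbb R^{p\times q}$ and $\operatorname{rank}Y\langle g\rangle\le m$, then $Y$ has the form (4.1). Conversely, for each $Y$ in a dense subset of $\mathcal M$, there is a balanced $g$ with $\operatorname{rank}Y\langle g\rangle\le m$.*

*Proof.* Regard $C_3$ and $g$ as $pq\times pq$ matrices. When they are inverse to each other, (4.1) says exactly that $C_1$ and $C_2$ factor $Y\langle g\rangle$ through $\mathbb R^m$. This proves the first claim.

The tensors (4.1) with $C_3$ invertible are dense in $\mathcal M$. For such a tensor let $g=C_3^{-1}$, and minimize $\|UgV^\top\|^2$ subject to $\det U=\det V=1$. Since $g$ is a basis, this function is at least a positive multiple of $\|U\|^2\|V\|^2$. As $\|U\|,\|V\|\ge1$, the minimum is attained, say at the tuple $g'$.

Differentiate along $e^{tH}g'$ and $g'e^{tH}$, with $H$ symmetric and traceless. This shows that $\sum g_w'g_w'^\top$ and $\sum g_w'^\top g_w'$ are multiples of the identity. A multiple of $g'$ is therefore balanced, and (4.2) preserves the rank. ∎

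A balanced basis can be arbitrarily close to a linearly dependent tuple. The construction below controls such tuples as well.

### 4.2. Construction

Let $Q$ and $q$ be as in Section 3.1, and put $p=2q$. For $Z\in\mathbb R^{q\times q}$, let $\operatorname{off}(Z)$ be the row vector of its off-diagonal entries. Define

$$F(Z)=F_0(\operatorname{diag}Z)\oplus\operatorname{off}(Z)\oplus\operatorname{off}(Z),$$

and let $k\times k'$ be its size. Lemma 3.2 gives three facts:

* $\operatorname{rank}F(I)\le2$.
* If $\mu(Q)=0$, then $Z^*=\operatorname{Diag}(t^*)$ is invertible and $\operatorname{rank}F(Z^*)=1$.
* If $\mu(Q)>0$, then $\sigma_2(F(Z))\gtrsim\|Z\|$ for all $Z$.

Let $z\in\mathbb R^{1\times q^2}$ be the concatenation of the rows of $Z$. Since $F$ is linear, $F(Z)=(I_k\otimes z)R$ for an integer matrix $R\in\mathbb Z^{kq^2\times k'}$ with bounded entries.

For a tuple $g=(g_{ij})$, define the block matrices

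$$H_1(g)=[g_{ij}]_{i<p,\ j\le q},\qquad H_2(g)=[g_{p1}\ \cdots\ g_{pq}],\qquad C(g)=\begin{bmatrix}g_{11}\\\vdots\\g_{1q}\end{bmatrix},$$

$$H_3(g)=\begin{bmatrix}I_k\otimes H_2(g)&0\\I_{kq}\otimes C(g)&-R\otimes g_{11}\end{bmatrix}.$$

Set

$$m_0=kq^2+2,\qquad\kappa=m_0+1,\qquad m=3\kappa+m_0<4\kappa.$$

Every $p\times q$ block of $H_1,H_2,H_3$ is an integer multiple of some $g_w$. Hence there is a unique integer tensor $X$ such that, for all $g$,

$$X\langle g\rangle=H_1(g)^{\oplus2\kappa}\oplus H_2(g)^{\oplus\kappa}\oplus H_3(g)\oplus0_{p\times q}.\tag{4.3}$$

It has polynomial size and bounded entries. Let $G=e_{n_1}\otimes e_{n_2}\otimes e_{(1,1)}$, so that $G\langle g\rangle$ places $g_{11}$ in the last diagonal block of (4.3).

The repeated blocks in (4.3) are designed to force $g$ towards the tuples $g^Z$ defined by

$$g^Z_{ij}=e_ie_j^\top\quad(i<p),\qquad g^Z_{pj}=e_pe_j^\top Z.$$

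Note that $g^Z$ is a basis exactly when $Z$ is invertible.

**Lemma 4.2.** *For $Z\ne0$, we have $\operatorname{rank}X\langle g^Z\rangle=m-2+\operatorname{rank}F(Z)$. If $\mu(Q)>0$ and $1\le\|Z\|\le2\sqrt q$, then $\sigma_m(X\langle g^Z\rangle)\gtrsim1$.*

*Proof.* The matrices $H_1(g^Z)$ and $H_2(g^Z)=e_pz$ have rank one. Their norms are $\sqrt{(p-1)q}$ and $\|Z\|$. Moreover, $C(g^Z)=I_q\otimes e_1$. Up to zero rows and columns, $H_3(g^Z)$ is therefore

$$\begin{bmatrix}I_k\otimes z&0\\I_{kq^2}&-R\end{bmatrix}=\begin{bmatrix}I&I_k\otimes z\\0&I\end{bmatrix}\begin{bmatrix}0&F(Z)\\I_{kq^2}&0\end{bmatrix}\begin{bmatrix}I&-R\\0&I\end{bmatrix}.$$

Its rank is $kq^2+\operatorname{rank}F(Z)$, which gives the first claim. Under the further hypotheses, the outer factors have inverses of norm $O^*(1)$. Hence $\sigma_{m_0}(H_3(g^Z))\gtrsim\min\{1,\sigma_2(F(Z))\}\gtrsim1$. The repeated blocks supply the other $3\kappa$ singular values. ∎

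### 4.3. Rigidity of balanced tuples

**Lemma 4.3.** *Let $g$ be balanced, and let $\sigma_{m+1}(X\langle g\rangle)\le\delta$ with $\delta$ small. Then*

$$\|g-Ug^ZV^\top\|\lesssim\delta$$

*for some $Z$ with $1\le\|Z\|\le2\sqrt q$ and some square matrices $U,V$ with all singular values in $[1/2,\sqrt q]$.*

*Proof.* Let $\alpha$ and $\beta$ count the singular values greater than $\delta$ of $H_1(g)$ and $H_2(g)$, respectively. By (4.3), $2\kappa\alpha+\kappa\beta\le m<4\kappa$, so $2\alpha+\beta\le3$.

Suppose $\alpha=0$. Then $\sigma_1(g_{ij})\le\delta$ for all $i<p$, and balance gives

$$H_2(g)H_2(g)^\top\succeq(q-pq\delta^2)I_p.$$

This forces $\beta=p>3$, a contradiction. Therefore $\alpha=1$ and $\beta\le1$.

Replace $H_1(g)$ and $H_2(g)$ by best approximations of rank at most one. This yields a tuple $\tilde g=g+O^*(\delta)$ of the form

$$\tilde g_{ij}=u_iv_j^\top\quad(i<p),\qquad\tilde g_{pj}=u_p\zeta_j^\top.$$

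It satisfies both balance equations up to $O^*(\delta)$. In particular $\sum\tilde g_w\tilde g_w^\top$ has rank $p$, so neither approximation is zero. We may thus scale the factors so that $\sum_j\|v_j\|^2=\sum_j\|\zeta_j\|^2=q$.

Put $U=[u_1\cdots u_p]$ and $V=[v_1\cdots v_q]$. The first balance equation reads $qUU^\top=qI_p+O^*(\delta)$. Hence the singular values of $U$ lie in $[0.9,1.1]$. Since $p=2q$, the second equation gives

$$\Big(\sum_{i<p}\|u_i\|^2\Big)VV^\top+\|u_p\|^2\sum_j\zeta_j\zeta_j^\top\succeq1.9\,qI_q.$$

The coefficient of $VV^\top$ is at most $2.42q$, and the second term is at most $1.21qI_q$. Therefore $VV^\top\succeq I_q/4$. Also $\sigma_1(V)\le\|V\|=\sqrt q$.

Define $Z$ by $e_j^\top ZV^\top=\zeta_j^\top$ for all $j$. Then $\tilde g=Ug^ZV^\top$. Since $\|ZV^\top\|=\sqrt q$, we have $1\le\|Z\|\le2\sqrt q$. ∎

**Proposition 4.4.** *Let $\Gamma$ contain a cycle. From an admissible $Q$ one can compute in polynomial time sizes, bond dimensions, integer tensors $X$ and $G$ with bounded entries, and rational cores for $X$, such that (2.2) holds with $V=G$ if $\mu(Q)=0$ and (2.3) holds otherwise.*

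*Proof.* First let $\Gamma$ be the triangle. Lemma 4.2 gives $\operatorname{rank}X\langle g^I\rangle\le m$. By Lemma 4.1, Gaussian elimination then yields rational cores for $X$.

If $\mu(Q)=0$, then $g^{Z^*}$ is a basis and $X\langle g^{Z^*}\rangle$ has rank $m-1$. Since $G\langle g^{Z^*}\rangle$ has rank one, Lemma 4.1 shows that $X+tG$ has the form (4.1) for every $t$. This is (2.2).

Let $\mu(Q)>0$. Take $Y$ in the dense subset of Lemma 4.1, with $\rho$ small and balanced tuple $g$. Then

$$\sigma_{m+1}(X\langle g\rangle)\le\|(Y-X)\langle g\rangle\|\le\sqrt{pq}\,\rho.$$

Lemma 4.3 provides $\tilde g=Ug^ZV^\top$ with $\|g-\tilde g\|\lesssim\rho$. Consequently,

$$Y\langle g\rangle=X\langle\tilde g\rangle+O^*(\rho).$$

The left side has rank at most $m$. By Lemma 4.2 and (4.2), $\sigma_m(X\langle\tilde g\rangle)\gtrsim1$. The last block row and column of $X\langle\tilde g\rangle$ vanish. Lemma 2.1 with $l=0$ therefore bounds the last diagonal block of $Y\langle g\rangle$:

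$$\Big\|\sum_wy_wg_w\Big\|\lesssim\rho^2,\qquad\text{where }y_w=Y(n_1,n_2,w).$$

Since $\|y\|\le\rho$, the same bound holds with $\tilde g$ in place of $g$. Multiplying by $U^{-1}$ and $V^{-\top}$ gives $\|\sum_wy_wg_w^Z\|\lesssim\rho^2$. The $(1,1)$ entry of this matrix is $y_{(1,1)}=\langle G,Y-X\rangle$. This proves (2.3).

For a general graph, choose a cycle $v_1v_2\cdots v_c$. Give size one to all modes other than $v_1,v_2,v_3$, and bond dimension one to all edges off the cycle. Give $v_1v_2$ dimension $m$, give $v_2v_3$ dimension $q$, and give the remaining cycle edges dimension $p$. The cores off the cycle are scalars. The cores at $v_4,\dots,v_c$ are $p\times p$ matrices, which can be absorbed into the core at $v_3$. The network thus represents exactly the tensors (4.1). ∎

## 5. The CP format

A tensor with two CP decompositions can lie on two branches of $\mathcal M$; see [5]. We construct a tensor for which a second branch exists exactly when a given graph has a large clique.

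### 5.1. Construction

An instance is a graph $H_0$ and an integer $k$ with $2\le k\le|V(H_0)|$. It is positive if $H_0$ has a $k$-clique, which is NP-hard to decide [8]. Let $\nu=|V(H_0)|$.

Form a graph $H$ by adding a disjoint $k$-clique $K_0$ and then a vertex $\omega$ adjacent to all others. Let $W=V(H)\setminus\{\omega\}$ and fix $u_0\in W$. We introduce the following ordered triples:

* one triple $(u,v,\omega)$ for each edge $uv$ of $H-\omega$;
* one triple $(\omega,u,u_0)$ for each $u\in W\setminus\{u_0\}$.

Our coordinates are the vertices of $H$, the triples, and two further symbols $0$ and $*$. For a set $T$ of coordinates other than $0$, let $x_T$ be the indicator vector of $T\cup\{0\}$, and put $\varphi(T)=x_Tx_T^\top$.

Let $\mathcal T$ consist of $\emptyset$, the singletons $\{u\}$ for $u\in W$, the set $T_0=K_0\cup\{\omega\}$, and the four sets

$$\{h,l\},\quad\{h,j\},\quad\{h,i,l\},\quad\{h,i,j\}\tag{5.1}$$

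for each triple $h=(i,j,l)$. Let $b$ be the indicator vector of $V(H_0)$. Put $r=|\mathcal T|$ and

$$X=\sum_{T\in\mathcal T}x_T\otimes x_T\otimes e_T,\qquad G=e_*\otimes b\otimes e_{T_0}.$$

For $c\in\mathbb R^{\mathcal T}$, write $c\cdot Y=\sum_Tc_TY_T$, where the $Y_T$ are the slices along the third mode. Let $\mathcal B=\operatorname{span}\{\varphi(T):T\in\mathcal T\}$.

**Lemma 5.1.**

1. *There is a linear map $\Psi$ with integer coefficients of size $O^*(1)$ such that $\Psi(c\cdot X)=c$ for all $c$.*
2. *A set $S\notin\mathcal T$ satisfies $\varphi(S)\in\mathcal B$ if and only if $S=K\cup\{\omega\}$ for a $k$-clique $K$ of $H_0$. In that case, the coefficient of $\varphi(T_0)$ in $\varphi(S)$ is $1$.*

*Proof.* Write $[ij]=e_ie_j^\top+e_je_i^\top$. For $h=(i,j,l)$, expansion gives

$$D_h:=\varphi(\{h,i,j\})-\varphi(\{h,i,l\})-\varphi(\{h,j\})+\varphi(\{h,l\})=[ij]-[il].$$

The matrices $D_h$ span the space

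$$\mathcal D=\Big\{\sum_{ij\in E(H)}a_{ij}[ij]:\ \sum a_{ij}=0\Big\}.$$

Replace each generator $\varphi(\{h,i,j\})$ by $D_h$. This is an invertible integer change of generators with bounded coefficients.

The new coefficients of an element of $\mathcal B$ can be read off in the following order, each time subtracting the terms already found.

* The entries $(h,i)$, $(h,j)$, and then $(h,h)$ give the coefficients of the first three sets in (5.1).
* The entries $(\omega,\omega)$, then $(u,u)$, and then $(0,0)$ give those of $T_0$, $\{u\}$, and $\emptyset$.
* The entries $(u,v)$ and then $(\omega,u)$ give those of the two kinds of $D_h$.

The number of rounds is bounded and no division occurs. This proves part 1.

Let $\varphi(S)\in\mathcal B$. Row $*$ vanishes on $\mathcal B$, so $*\notin S$. Suppose that $S$ contains a triple $h$. Row $h$ then expresses $x_S$ as an affine combination of the four vectors from (5.1). Thus $x_S=x_{\{h,l\}}+\alpha e_i+\beta(e_j-e_l)$. Necessarily $\alpha,\beta\in\{0,1\}$, and $S\in\mathcal T$.

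If $S$ contains no triple, the first round finds zero coefficients. Hence

$$\varphi(S)\in c_0\varphi(T_0)+\operatorname{span}\{\varphi(\emptyset),\varphi(\{u\}):u\in W\}+\mathcal D,$$

where $c_0=1$ if $\omega\in S$ and $c_0=0$ otherwise. The off-diagonal vertex entries show that $S$ is a clique of $H$ with $c_0\binom{k+1}2$ edges. So either $S\in\mathcal T$ or $S$ has the stated form.

Conversely, for every $k$-clique $K$ of $H_0$,

$$\varphi(K\cup\{\omega\})-\varphi(T_0)-\sum_{u\in K}\varphi(\{u\})+\sum_{u\in K_0}\varphi(\{u\})\in\mathcal D.\qquad∎$$

### 5.2. Stability of the decomposition

**Lemma 5.2.**

1. *Suppose that $H_0$ has no $k$-clique. If $\|c\|=1$ and $\sigma_2(c\cdot X)\le\eta$ with $\eta$ small, then $c=\pm e_T+O^*(\eta)$ for some $T\in\mathcal T$.*
2. *Let $T\in\mathcal T$, and let $P$ be the orthogonal projector onto $x_T^\perp$. If $c_T=0$, then $\|c\|\lesssim\|P(c\cdot X)P\|$.*

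*Proof.* The symmetric matrix $B=c\cdot X$ satisfies $B_{ii}=B_{0i}$ for all $i$.

For part 1, Lemma 5.1 gives $1\lesssim\|B\|\lesssim1$. Thus $B=\pm ww^\top+O^*(\eta)$ with $1\lesssim\|w\|\lesssim1$, and

$$|w_i(w_i-w_0)|\lesssim\eta\qquad\text{for all }i.$$

Applying this to the largest coordinate of $w$ gives $|w_0|\gtrsim1$. For each $i$, one of the two factors has modulus at least $|w_0|/2$, so the other is $O^*(\eta)$. Hence $B=\pm w_0^2\varphi(S)+O^*(\eta)$ for some set $S$.

It follows that $\varphi(S)-\Psi(\varphi(S))\cdot X=O^*(\eta)$. This matrix has integer entries, so it vanishes. By Lemma 5.1, $S\in\mathcal T$. Applying $\Psi$ to $B$ gives $c=\pm w_0^2e_S+O^*(\eta)$, and $\|c\|=1$ finishes the proof of part 1.

For part 2, let $x=x_T$ and $\eta=\|PBP\|$. Write $B=xz^\top+zx^\top+PBP$. The identities $B_{ii}=B_{0i}$ become $2x_iz_i=z_i+x_iz_0+O^*(\eta)$. Since $x_i\in\{0,1\}$, this means $z=z_0x+O^*(\eta)$. Hence $B=2z_0\varphi(T)+O^*(\eta)$, and applying $\Psi$ gives $c=2z_0e_T+O^*(\eta)$. Now use $c_T=0$. ∎

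**Proposition 5.3.** *For CP rank $r$, the tensors $X$ and $G$ satisfy (2.2) if $H_0$ has a $k$-clique, and (2.3) otherwise.*

*Proof.* Let $K$ be a $k$-clique of $H_0$ and $S=K\cup\{\omega\}$. By Lemma 5.1, $\varphi(S)=\varphi(T_0)+\sum_{T\ne T_0}a_T\varphi(T)$. This gives a second decomposition,

$$X=x_S\otimes x_S\otimes e_{T_0}+\sum_{T\ne T_0}x_T\otimes x_T\otimes(e_T-a_Te_{T_0}).$$

Let $V=e_*\otimes x_S\otimes e_{T_0}/\sqrt{k+2}$. Adding $tV$ changes only one factor of the first term, so the rank stays at most $r$. Also $\langle G,V\rangle=k/\sqrt{k+2}\ge1$.

Now suppose there is no $k$-clique. By density, we may assume that $Y$ is a sum of $r$ rank-one terms with invertible third factor matrix, and that $\rho$ is small. The normalized rows $g_1,\dots,g_r$ of the inverse of that matrix are independent and satisfy $\operatorname{rank}(g_j\cdot Y)\le1$. Hence $\sigma_2(g_j\cdot X)\le\rho$. By Lemma 5.2(1), after rescaling,

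$$g_j=e_{T(j)}+c_j,\qquad(c_j)_{T(j)}=0,\qquad\|c_j\|\lesssim\rho.$$

In particular, $g_j\cdot Y=\varphi(T(j))+O^*(\rho)$ has rank exactly one.

We claim that $j\mapsto T(j)$ is injective. Suppose $T(j)=T(j')=T$ with $j\ne j'$, and let $c=c_j-c_{j'}\ne0$. Let $P_1$ project onto the orthogonal complement of the column space of $g_j\cdot Y$. Let $P_2$ project onto the orthogonal complement of the row space of $g_{j'}\cdot Y$. Then $P_1(c\cdot Y)P_2=0$. Both projectors equal $P+O^*(\rho)$, where $P$ projects onto $x_T^\perp$. Therefore $\|P(c\cdot X)P\|\lesssim\rho\|c\|$, which contradicts Lemma 5.2(2).

Since $|\mathcal T|=r$, some $j$ has $T(j)=T_0$. The matrix $B=g_j\cdot Y=\varphi(T_0)+O^*(\rho)$ has rank one, so

$$B_{00}\,(e_*^\top Bb)=B_{*0}\,(e_0^\top Bb).$$

Here $B_{00}=1+O^*(\rho)$. Both factors on the right are $O^*(\rho)$, because $x_{T_0}$ is orthogonal to $e_*$ and to $b$. Thus $e_*^\top Bb=O^*(\rho^2)$. Since row $*$ of every slice of $X$ vanishes,

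$$\langle G,Y-X\rangle=e_*^\top Bb-e_*^\top\big(c_j\cdot(Y-X)\big)b=O^*(\rho^2).\qquad∎$$

For $d>3$, we append modes of size one.

## 6. A polynomial-time method for tree formats

In this section, $\Gamma$ is a rooted tree with $d$ vertices. The method combines rank decrease with retraction-free moves, as in [7, 18], but chooses the ranks to decrease by sorting the edges. Connected regions of rank-deficient edges also appear in the landscape analysis of Furman et al. [6].

### 6.1. Normal cones

Fix $X\in\mathcal M$. For $S\subseteq[d]$, let $U_S$ be the column space of $X_{(S)}$, and let $P_S$ apply the orthogonal projector onto $U_S$ to the modes in $S$. Projectors of disjoint sets commute. Since $P_SX=X$, we also have

$$P_SP_{S'}=P_{S'}P_S=P_{S'}\qquad\text{for }S\subseteq S'.\tag{6.1}$$

Each edge $e$ splits the vertices into two *sides*. Let $S_e$ be the side without the root, and write

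$$X_{(e)}=X_{(S_e)},\qquad P_e=P_{S_e},\qquad P_e'=P_{S_e^c},\qquad\Pi_e=(I-P_e)(I-P_e').$$

Define $\sigma_e=1/\|X_{(e)}^\dagger\|$ if $\operatorname{rank}X_{(e)}=r_e$, and $\sigma_e=0$ otherwise. Then

$$\sigma_e\|\Pi_e(Y-X)\|\le2\|Y-X\|^2\qquad\text{for all }Y\in\mathcal M.\tag{6.2}$$

This is immediate when $\|Y-X\|\ge\sigma_e/2$. Otherwise it follows from Lemma 2.1, because $\sigma_e\le\sigma_{r_e}(X_{(e)})$.

For a connected vertex set $K$, let $\partial K$ be the set of edges leaving $K$. For $e\in\partial K$, let $S(e)$ be the side not containing $K$. Define

$$\mathcal W_K=\bigotimes_{v\in K}\mathbb R^{n_v}\otimes\bigotimes_{e\in\partial K}U_{S(e)},$$

and let $G_K$ denote the orthogonal projection of a tensor $G$ onto $\mathcal W_K$. We have $X\in\mathcal W_K$. By (6.1), every element of $\mathcal W_K$ satisfies the rank bounds of all edges not internal to $K$.

A *product basis* of $\mathcal W_K$ is a tensor product of orthogonal bases of its factors. Its elements have rank one along every internal edge of $K$.

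**Lemma 6.1.** *The projectors $\Pi_e$ commute. For a set $J$ of edges, let $T_J=\prod_{e\in J}(I-\Pi_e)$. Then*

$$\|T_JG\|^2\le\sum_K\|G_K\|^2,\tag{6.3}$$

*where $K$ ranges over the components of $\Gamma-J$. For $J=\{e:\sigma_e>0\}$, the polar of $\mathrm T_X\mathcal M$ is $(\sum_K\mathcal W_K)^\perp$.*

*Proof.* Two distinct edges $e,e'$ have sides $S\subset S'$. By (6.1), $\Pi_e\Pi_{e'}=(I-P_S)(I-P_{S'^c})$. This operator is symmetric, so $\Pi_e$ and $\Pi_{e'}$ commute.

Let $Z=T_JG$. Since the $P_e$ commute, $Z$ is the orthogonal sum of the tensors

$$Z_{J'}=\prod_{e\in J'}(I-P_e)\prod_{e\in J\setminus J'}P_e\,Z,\qquad J'\subseteq J.$$

By (6.1), $Z_{J'}=0$ unless $J'$ contains every edge of $J$ that lies above one of its edges. For $e\in J$, the equation $\Pi_eZ=0$ says that $P_e'$ fixes $(I-P_e)Z$. Hence so does $P_{e'}$ whenever $S_{e'}\cap S_e=\emptyset$.

It follows that $Z_{J'}=0$ unless $J'$ consists of the edges of $J$ between the root and some component $K$. For the root component, $Z_\emptyset\in\mathcal W_K$. For any other component, let $e$ be the lowest edge of $J'$. Then

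$$Z_{J'}=\prod_{e'\in J\text{ below }e}P_{e'}\,(I-P_e)Z.$$

These $P_{e'}$ commute with $P_e'$, so again $Z_{J'}\in\mathcal W_K$. Now (6.3) follows from $\|Z\|^2=\langle G,Z\rangle$ and the Cauchy–Schwarz inequality.

Finally, let $J=\{e:\sigma_e>0\}$. All internal edges of each component $K$ are rank deficient. Thus $X+\mathbb RB\subseteq\mathcal M$ for each product basis element $B$, and the polar is orthogonal to $\mathcal W_K$. Conversely, if all $G_K$ vanish, then $T_JG=0$. So $G$ lies in the sum of the ranges of the $\Pi_e$ with $e\in J$. By (6.2), these ranges are orthogonal to $\mathrm T_X\mathcal M$. ∎

For the Tucker format, this recovers the normal cone of [7].

### 6.2. Algorithm

**Lemma 6.2.** *For each connected $K$, rational operations and comparisons produce a tensor $\hat X_K\in\mathcal W_K$ that has rank at most $r_e-1$ along every internal edge $e$ of $K$ and satisfies*

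$$\|\hat X_K-X\|\le\sqrt N\sum_{e\text{ internal}}\sigma_e.$$

*Proof.* Process the internal edges from the leaves towards the root. Let $B$ be the current unfolding at $e$. If its rank is less than $r_e$, do nothing. Otherwise, let $u$ be a column of $(B^\dagger)^\top$ of largest norm, and replace $B$ by $(I-uu^\top/\|u\|^2)B$. The rank drops by one. Since $\|B^\top u\|\le1$ and $\|u\|\ge\|B^\dagger\|/\sqrt N$, the change has norm at most $\sqrt N/\|B^\dagger\|$.

As $u$ lies in the column space of $B$, this step can also be written as a right multiplication of $B$. It may therefore be viewed as acting on either side of $e$. Consequently it increases no edge rank and preserves membership in $\mathcal W_K$.

For every later edge, $S_e$ lies on one side. The unfolding at that edge is multiplied by an orthogonal projector, so its singular values do not increase. Thus $1/\|B^\dagger\|\le\sigma_e$ at each truncation. ∎

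Assume that $\nabla f$ is $L$-Lipschitz and that $f\ge f^*$ on $\mathcal M$.

**Algorithm 6.3.** Given $X=X^{(0)}\in\mathcal M$ and $\varepsilon\ge0$, repeat the following steps.

1. Put $G=-\nabla f(X)/L$. Sort the edges so that $\sigma_{e_1}\ge\cdots\ge\sigma_{e_{d-1}}$, and let $J_j=\{e_1,\dots,e_j\}$ for $0\le j\le d-1$.
2. For each component $K$ of each forest $\Gamma-J_j$, choose a product basis element $B$ of $\mathcal W_K$ maximizing $|\langle G,B\rangle|/\|B\|$. Put $D_K=\langle G,B\rangle B/\|B\|^2$, or $D_K=0$ if $\mathcal W_K=\{0\}$. Put $Y_K=\hat X_K+D_K$.
3. Compute $\gamma=\max_K\big(\langle G,Y_K-X\rangle-\frac12\|Y_K-X\|^2\big)$.
4. If $4L^2d^3N\gamma\le\varepsilon^2$, return $X$. Otherwise replace $X$ by a maximizing $Y_K$.

There are $2d-1$ distinct sets $K$, and every $Y_K$ is feasible by Lemma 6.2. The singletons $K$ show that $\gamma\ge0$.

### 6.3. Convergence to stationary points

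**Theorem 6.4.** *Let $\lambda=6Ld^{5/2}N^{3/2}$. For $\varepsilon>0$, Algorithm 6.3 returns an $(\varepsilon,\lambda)$-stationary point after at most*

$$4Ld^3N\,\big(f(X^{(0)})-f^*\big)/\varepsilon^2$$

*moves, each of which decreases $f$. For $\varepsilon=0$, its output or any accumulation point of its iterates is stationary.*

*Proof.* Let $\tau_j=\sigma_{e_{j+1}}$ for $j<d-1$, and $\tau_{d-1}=0$. Fix a component $K$ of $\Gamma-J_j$ and put $\Delta=\hat X_K-X\in\mathcal W_K$. Then

$$\|\Delta\|\le d\sqrt N\tau_j,\qquad\|G_K-D_K\|\le\|G_K\|\le\sqrt N\|D_K\|.$$

Therefore

$$\gamma\ge\tfrac12\|D_K\|^2+\langle G_K-D_K,\Delta\rangle-\tfrac12\|\Delta\|^2\ge\tfrac14\|D_K\|^2-2N\|\Delta\|^2.$$

This gives $\|D_K\|\le2\sqrt\gamma+3dN\tau_j$. By (6.3),

$$\|T_{J_j}G\|\le\sqrt{dN}\,(2\sqrt\gamma+3dN\tau_j).\tag{6.4}$$

Now decompose

$$G=T_{J_{d-1}}G+\sum_{j=0}^{d-2}\Pi_{e_{j+1}}T_{J_j}G.$$

Take the inner product with $Y-X$ for $Y\in\mathcal M$, and apply (6.4) and (6.2) to each term. We obtain

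$$\langle G,Y-X\rangle\le2d^{3/2}\sqrt{N\gamma}\,\|Y-X\|+6d^{5/2}N^{3/2}\|Y-X\|^2.\tag{6.5}$$

Thus the stopping test implies (2.1). By the Lipschitz bound, each move decreases $f$ by at least $L\gamma>\varepsilon^2/(4Ld^3N)$, which bounds the number of moves. If $\varepsilon=0$ and the run is infinite, then $\gamma\to0$ and (6.5) passes to every accumulation point. ∎

## 7. The dichotomy

**Theorem 7.1.** *Fix a format from Section 2.2, and let $f(X)=\frac12\|X-A\|^2$.*

1. *For a tree format, stationarity of a rational point is decidable in polynomial time. Given rational $A$, $X^{(0)}\in\mathcal M$, and $\varepsilon>0$, one can compute a rational $(\varepsilon,\lambda)$-stationary point $Y\in\mathcal M$ with $f(Y)\le f(X^{(0)})$ and $\lambda=O(N^{3/2})$. The number of bit operations is polynomial in the input length and in $\|A-X^{(0)}\|/\varepsilon$.*
2. *For every other format, it is NP-hard to distinguish (D) from (M). This holds when $A$ and $X^{(0)}$ are integer tensors written in unary and, for networks and the CP format, a rational decomposition of $X^{(0)}$ is supplied.*
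3. *For networks with a cycle and families with a crossing pair, deciding whether $X^{(0)}$ is non-stationary is $\exists\mathbb R$-hard.*

*Proof.* For part 1, Lemma 6.1 reduces the stationarity test to rational linear algebra. To find $Y$, run Algorithm 6.3 with $L=1$ and $f^*=0$. The numbers $\sigma_e^2$ are rational, and the tree is fixed. Hence one iteration takes time polynomial in the bit length of the data and the current iterate.

It remains to keep the iterates short. They all have norm at most $R=\|A\|+\|A-X^{(0)}\|$. After each move, compute rational orthogonal bases of the spaces $U_{S_e}$, scaled to have norms in $[1,2]$. By (6.1), each basis vector expands in the products of the children's basis vectors and the standard basis at the vertex. The iterate itself expands in the same way at the root. The coefficients are cores for the iterate, with entries bounded by $\max\{2,R\}$.

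Round these entries to multiples of $2^{-b}$. This preserves feasibility. By multilinearity, some $b$ polynomial in the original input length makes the increase of $f$ at most $\varepsilon^2/(8d^3N)$. The bound on the number of moves at most doubles, and all iterates have polynomial bit length.

For part 2, use Proposition 3.3 or 4.4 with the first statement of Lemma 3.1, or use Proposition 5.3. In each case $\nu$ is polynomial in the size of the instance. So (2.3) holds with a known integer factor $\Lambda$ of polynomial magnitude. Put

$$X^{(0)}=4\Lambda X,\qquad A=X^{(0)}+G.$$

Then $-\nabla f(X^{(0)})=G$. Since $\mathcal M$ is a cone, (2.2) becomes (D), and (2.3) becomes $|\langle G,Y-X^{(0)}\rangle|\le\frac14\|Y-X^{(0)}\|^2$. The latter implies (M), because

$$f(Y)-f(X^{(0)})=\tfrac12\|Y-X^{(0)}\|^2-\langle G,Y-X^{(0)}\rangle.$$

For part 3, use the second statement of Lemma 3.1, with $X^{(0)}=X$ and $A=X+G$. Condition (2.2) excludes stationarity, and (2.3) implies it for any value of $\nu$. ∎

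**Corollary 7.2.** *Fix a format that is not a tree format. Unless $\mathrm P=\mathrm{NP}$, none of the following tasks can be performed in polynomial time, even for least-squares problems with unary integer data.*

1. *Return a vector of $\mathrm T_{X^{(0)}}\mathcal M$ that is a descent direction whenever $X^{(0)}$ is not stationary.*
2. *Return $Y\in\mathcal M$ with $f(Y)\le f(X^{(0)})$ and $s(Y)\le1/2$.*
3. *Given positive integers $\lambda$ and $1/\delta$ in unary, return a tensor within distance $\delta$ of a $(1/2,\lambda)$-stationary point $Y\in\mathcal M$ with $f(Y)\le f(X^{(0)})+\delta^2$.*

*Proof.* Each task distinguishes (D) from (M). In task 1, a descent direction exists under (D) and does not exist under (M). In task 2, the only valid output under (M) is $X^{(0)}$, which is invalid under (D).

In task 3, (M) gives $\|Y-X^{(0)}\|\le2\delta$, so the output is within $3\delta$ of $X^{(0)}$. Under (D), put

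$$t=\frac1{16\lambda},\qquad\theta=\frac{t}{8(\|G\|+1)},\qquad Z=X^{(0)}+tV.$$

If $\|Y-X^{(0)}\|\le\theta$, then $\langle A-Y,Z-Y\rangle\ge7t/8$ and $\|Z-Y\|\le9t/8$. But (2.1) bounds this inner product by $\frac12(9t/8)+\lambda(9t/8)^2<7t/8$. Hence $\|Y-X^{(0)}\|>\theta$. For $\delta\le\theta/5$, the output is farther than $4\delta$ from $X^{(0)}$. ∎

Task 1 includes every approximate projection of the kind constructed in [7], however small its positive angle constant. Task 3 shows that the obstruction survives inverse-polynomial errors in feasibility and cost.

**Remark 7.3.** The hardness does not depend on taking closures. The lines in (D) consist of tensors with exact decompositions, whereas (M) holds on the whole closure. It also persists when $n_1=\cdots=n_d$. Indeed, one may pad $X$ and $G$ with zeros, because restriction to a subtensor preserves each format and does not increase distances.

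## 8. Conclusion and perspectives

Assuming $\mathrm P\ne\mathrm{NP}$, a tensor network or a family of unfoldings admits a polynomial-time stationarity test, or a polynomial-time descent method to approximate stationarity, exactly when it is a tree format. The CP format admits neither. The tree structure behind the Tucker results of [7] is therefore necessary for efficient guarantees of this kind.

These are worst-case statements, with ranks that grow with the instance. They concern methods that do not return a point worse than their initial guess, up to the tolerance in Corollary 7.2. We leave open the complexity of finding some stationary point with no condition on its cost. It would also be useful to identify checkable conditions on a tensor ring or CP decomposition under which stationarity can be certified.
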